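\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand\code{{\mathcal C}}
\newcommand\Bc{{\mathcal B}}
\newcommand\Sc{{\mathcal S}}
\newcommand\Tc{{\mathcal T}}
\newcommand\xc{{\mathcal X}}
\newcommand\yc{{\mathcal Y}}
\newcommand\one{{\mathbf 1}}
\newcommand\tp{{\mathsf T}}

\begin{document}

\title{The Asymptotic Generalized Poor-Verd\'u Bound Has Vanishing Relative
Error on Almost Every Multistate Markov-Modulated BSC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic generalized Poor-Verd\'u bound is compared with the minimum
error probability of block codes with arbitrary priors. The channels have
positive transition probabilities and are driven by a finite, irreducible and
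aperiodic Markov chain that is independent of the input. The bound is tight
within a constant factor for all long codes if and only if, at some
blocklength, distinct inputs have distinct output laws. For a binary symmetric
channel modulated by two or more hidden states, with parameters outside an
explicit algebraic set, the relative error of the bound decays exponentially in
the minimum distance. For almost all parameters it is at most $Ce^{-c\sqrt n}$,
uniformly over all codes of blocklength $n$.
\end{abstract}

\section{Introduction}

Poor and Verd\'u \cite{pv} bounded the error probability of multihypothesis
testing from below in terms of the posterior probability of the true
hypothesis. Chen and Alajaji \cite{gpv} strengthened their bound by tilting the
posterior. Chang, Chen, Alajaji and Han \cite{zero} then identified the limit
under infinite tilting. For a code $\code_n$ of blocklength $n$, it is the
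probability $b_n$ that some codeword has a strictly larger posterior than the
transmitted one. Only decoder ties separate $b_n$ from the minimum error
probability $a_n$.

For equiprobable codewords on the binary symmetric channel (BSC) with crossover
probability $p<\frac12$, the main theorem of \cite{zero} states that
\[
\limsup_{n\to\infty}\frac1n\log\frac{a_n}{b_n}
\le\limsup_{n\to\infty}\frac1n\log|\code_n|.
\]
The same authors later proved $a_n\le(1+\frac{1-p}{p}n)b_n$ \cite{ties}, which
gives equal exponents at every rate. Chang, Chen and Alajaji \cite{prior}
obtained $a_n\le(1+2\frac{1-p}{p}n)b_n$ for arbitrary priors. These arguments
use the description of the BSC likelihood by Hamming distance. Equality
$a_n=b_n$ holds when ties have probability zero, as with Gaussian noise, but
for discrete outputs this criterion generally fails for some codes \cite{gpv}.
The effect of ties on random coding bounds is studied in \cite{hke,honda}.

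In this paper we treat finite-state Markov channels (FSMCs) with positive
transition probabilities and a primitive state chain. The BSC is a one-state
example. We show that hidden memory permits a conclusion that is false for the
BSC, namely $a_n/b_n\to1$. The following results hold for all rates and priors.
\begin{itemize}
\item The ratio $a_n/b_n$ is bounded over all long codes exactly when, at some
blocklength, distinct inputs have distinct output laws
(Theorem~\ref{thm:const}).
\item Under an invertibility and spanning condition on the channel matrices,
$1-b_n/a_n\le Ce^{-cd}$ for every code of minimum distance $d$
(Theorem~\ref{thm:main}). The exponential order is optimal.
\item For a BSC modulated by at least two states, this condition holds outside
an explicit algebraic set of parameters. Among the remaining channels we
characterize those for which $a_n/b_n\to1$ uniformly over \emph{all} codes.
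Almost every channel has this property (Theorem~\ref{thm:bsc}).
\end{itemize}

To prove these results, we first reduce the problem to a pair of codewords. All
other codewords are absorbed into an output distribution, of which we only use
that changing one letter changes probabilities by a bounded factor. A tie is a
linear equation in two matrix products, and we show that its solutions are rare
under every such distribution.

Several ingredients come from earlier work. Altering a tied output in order to
break the tie is the idea behind \cite{ties,prior}. The reduction uses the fact
that sampling from the posterior at most doubles the error probability
\cite{ch,mm}. The bounded-factor property is the uniform version of the finite
energy condition of percolation theory \cite{ns}. Comparing two solutions with
a common suffix is a form of decoupling, as in \cite{ctv}. Finally, products of
\emph{independent} random matrices are known to avoid subvarieties under
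suitable hypotheses \cite{aoun,bb}. Our factors are dependent, so we give a
direct argument.

Section~II contains the reduction and the constant-factor bounds. Section~III
proves the main theorem, Section~IV applies it to the Markov-modulated BSC, and
Section~V lists open questions.

\section{Constant-Factor Tightness of the Bound for Channels with Memory}

Let $\xc$, $\yc$ and $\Sc$ be finite input, output and state alphabets, with
$|\xc|\ge2$. Throughout, an \emph{FSMC} consists of a primitive (irreducible and
aperiodic) stochastic matrix $Q$ on $\Sc$ and channels $W_s$, $s\in\Sc$, with
\[
\omega\triangleq\min_{s\in\Sc,\,\xi\in\xc,\,\eta\in\yc}W_s(\eta|\xi)>0.
\]
The states $S_i$ form a stationary Markov chain with transition matrix $Q$ and
marginal $\pi$, written as a row vector. They are independent of the input and
unknown to the decoder. At time $i$ the channel $W_{S_i}$ is used. Put
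\[
D(\xi,\eta)\triangleq\operatorname{diag}\big(W_s(\eta|\xi)\big)_{s\in\Sc},
\qquad M(\xi,\eta)\triangleq D(\xi,\eta)Q.
\]
For words $x,y$ of length $n$, let $M(x,y)=M(x_1,y_1)\cdots M(x_n,y_n)$. Then
$W^n(y|x)=\pi M(x,y)\one$, where $\one$ is the all-one column. We write
$[n]=\{1,\ldots,n\}$ and denote Hamming distance by $d(\cdot,\cdot)$. Positive
constants $C,c$ depend only on the channel and may change between statements.

A code $\code_n\subseteq\xc^n$ has at least two distinct words and carries a
positive prior $P$. Set $w(x,y)=P(x)W^n(y|x)$, $w(y)=\sum_xw(x,y)$ and
$w^*(y)=\max_xw(x,y)$. Let $N(y)$ be the number of maximizers. The minimum
error probability, the asymptotic generalized Poor-Verd\'u bound and the tie
probability are, respectively,
\begin{align*}
a_n&=\sum_y\big(w(y)-w^*(y)\big),\\
b_n&=\sum_{(x,y):\,w(x,y)<w^*(y)}w(x,y),\\
\delta_n&=\sum_{y:\,N(y)\ge2}N(y)w^*(y).
\end{align*}
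Thus $b_n\le a_n\le b_n+\delta_n$. For a code with two words,
$a_n=b_n+\delta_n/2$.

Let $\Lambda=\omega^{-3}$ and $\epsilon=1/(\Lambda|\yc|)$. Call a distribution
$\nu$ on $\yc^n$ \emph{smooth} if $\nu(y)\le\Lambda\nu(y')$ whenever
$d(y,y')=1$. For disjoint $I,J\subseteq[n]$, a smooth distribution satisfies
\begin{equation}
\nu(Y_I=y_I\mid Y_J=y_J)\ge\epsilon^{|I|}.\label{eq:energy}
\end{equation}
Indeed, if $J=[n]\setminus I$, the $|\yc|^{|I|}$ conditional probabilities are
within a factor $\Lambda^{|I|}$ of each other. The general case follows by
averaging. For distinct codewords $x,u$, define
\[
\Tc_{x,u}\triangleq\{y\in\yc^n:w(x,y)=w(u,y)\}.
\]

\begin{lemma}\label{lem:pair}
Suppose that $\nu(\Tc_{x,u})\le\tau\le1$ for every smooth $\nu$ and all distinct
$x,u\in\code_n$. Then
\[
(1-\tau)a_n\le2b_n\quad\text{and}\quad\delta_n\le\sqrt{8\tau}\,a_n.
\]
\end{lemma}

\begin{IEEEproof}
Give each triple $(x,u,y)$ with $x\ne u$ the mass $w(x,y)w(u,y)/w(y)$. The total
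mass is
\[
\Gamma=\sum_y\Big(w(y)-\frac{\sum_xw(x,y)^2}{w(y)}\Big).
\]
The fraction is at most $w^*(y)$ and at least
$w^*(y)^2/w(y)\ge2w^*(y)-w(y)$. Hence $a_n\le\Gamma\le2a_n$.

Changing one letter of $y$ multiplies each of $w(x,y)$, $w(u,y)$ and $w(y)$ by
a factor in $[\omega,1/\omega]$. For fixed $(x,u)$, the normalized mass is
therefore smooth. So the triples with $y\in\Tc_{x,u}$ have mass at most
$\tau\Gamma$. By symmetry, the other triples have mass
\[
2\sum_{x,y}w(x,y)\sum_{u:\,w(u,y)>w(x,y)}\frac{w(u,y)}{w(y)}\le2b_n,
\]
which proves the first inequality.

If $N(y)\ge2$, then $N(y)^2\le2N(y)(N(y)-1)$ and $w(y)\le2(w(y)-w^*(y))$.
The Cauchy-Schwarz inequality, with sums over these $y$, gives
\[
\delta_n^2\le\sum\frac{N(y)^2w^*(y)^2}{w(y)}\sum w(y)
\le2\tau\Gamma\cdot2a_n\le8\tau a_n^2.
\]
\end{IEEEproof}

\begin{theorem}\label{thm:const}
Consider an FSMC. If the distributions $W^k(\cdot|x)$, $x\in\xc^k$, are pairwise
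distinct for some $k$, then
\[
b_n\le a_n\le Cb_n
\]
for all $n\ge k$, all codes and all priors. Otherwise, for every $n$ there is a
code with $a_n=\frac12$ and $b_n=0$.
\end{theorem}

\begin{IEEEproof}
For the second assertion, take two equiprobable words with the same output law.

For the first, take the least such $k$, and let $\zeta>0$ be the least total
variation distance between two of the laws $W^k(\cdot|x)$. Given codewords
$x\ne u$, choose $J=\{j,\ldots,j+k-1\}\subseteq[n]$ with $x_J\ne u_J$. Extend
the stationary state chain to all integer times. Given $S_{j-m}=s$ and
$S_{j+k-1+m}=s'$, the law of $S_J$ has density
\[
\frac{Q^m(s,s_j)\,Q^m(s_{j+k-1},s')}{\pi(s_j)\,Q^{2m+k-1}(s,s')}
\]
with respect to its stationary law. This tends to one uniformly as
$m\to\infty$. Fix $m$ so that the two laws are always within $\zeta/3$.

Let $I=\{i\in[n]:j-m<i<j+k-1+m\}$. Given the two states above, $Y_J$ is
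independent of the outputs outside $I$. Hence, given any value of those
outputs, the law of $Y_J$ under input $x$ is within $\zeta/3$ of
$W^k(\cdot|x_J)$, and likewise for $u$. These two conditional laws differ, so
$W^n(y|x)/W^n(y|u)$ is not constant in $y_I$. At least one value of $y_I$ thus
avoids $\Tc_{x,u}$. By \eqref{eq:energy}, Lemma~\ref{lem:pair} applies with
$\tau=1-\epsilon^{k+2m}$.
\end{IEEEproof}

For binary additive noise that always favors $0$, a separate argument gives the
best constant and needs no Markov assumption.

\begin{proposition}\label{prop:sharp}
Let $Y=X\oplus Z$, where $Z$ is independent of $X$, has full support on
$\{0,1\}^n$, and satisfies
\[
0<p\le\Pr(Z_i=1\mid Z_j,\ j\ne i)<\tfrac12\quad\text{for all }i.
\]
Then $a_n\le b_n/p$ for every code and prior.
\end{proposition}

\begin{IEEEproof}
For a binary string $\sigma$, let $m_\sigma(y)$ be the largest $w(x,y)$ among
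codewords with prefix $\sigma$, or zero if there are none. For $|\sigma|<n$, put
\[
\mu_\sigma=\min(m_{\sigma0},m_{\sigma1})=m_{\sigma0}+m_{\sigma1}-m_\sigma.
\]
Telescoping gives $a_n=\sum_{\sigma,y}\mu_\sigma(y)$. Each positive term is a
match in a knockout tournament, and it equals the weight of the codeword
eliminated there. A codeword is eliminated at most once, so the terms with
$m_{\sigma0}\ne m_{\sigma1}$ sum to at most $b_n$.

If $m_{\sigma0}(y)=m_{\sigma1}(y)>0$, flip bit $|\sigma|+1$ of $y$. One maximum
strictly increases, and the other is multiplied by a factor in
$[\frac p{1-p},1)$. This maps drawn matches injectively to decided ones. The
drawn matches therefore contribute at most $\frac{1-p}pb_n$.
\end{IEEEproof}

\begin{remark}\label{rem:bsc}
On the BSC, the equiprobable code $\{00,11\}$ has $a_2=p$ and $b_2=p^2$, so
$1/p$ cannot be lowered. Large distance does not remove the gap either. For the
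equiprobable repetition code of even length,
$b_n\le\delta_n\sum_{i\ge1}(\frac p{1-p})^i$, and hence $a_n/b_n\ge1/(2p)>1$.
\end{remark}

\section{Asymptotic Exactness of the Bound for Channels with Hidden Memory}

We say that an FSMC satisfies \emph{condition} (H) if $|\Sc|\ge2$, $Q$ is
invertible, and there is a $k$ with the following property. For all
$x,u\in\xc^k$ with $x_1\ne u_1$ and all positive column vectors $v,v'$, the
matrices
\begin{equation}
M(x,y)v\,\big(M(u,y)v'\big)^\tp,\qquad y\in\yc^k,\label{eq:span}
\end{equation}
span $\mathbb R^{\Sc\times\Sc}$.

For example, the spanning property holds with $k=1$ if, for all $\xi\ne\xi'$,
the $|\Sc|^2$ functions $\eta\mapsto W_s(\eta|\xi)W_{s'}(\eta|\xi')$ are
linearly independent. Binary outputs require a larger $k$ and are treated in
Section~IV. Our main theorem is the following.

\begin{theorem}\label{thm:main}
If an FSMC satisfies {\rm(H)}, then every code of minimum distance $d$, with
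any blocklength and any prior, satisfies
\begin{equation}
0\le1-\frac{b_n}{a_n}\le\frac{\delta_n}{a_n}\le Ce^{-cd}.\label{eq:main}
\end{equation}
\end{theorem}

We first explain the plan of the proof. A smooth distribution can steer a
likelihood ratio toward a prescribed value, so we do not study a single tie
directly. We study two tied outputs with a common suffix. Eliminating the
priors between their equations leaves a bilinear equation in the suffix. Each
position at which the codewords differ gives a fixed chance of making this
equation unsolvable, whatever letters follow. Consequently, tied outputs are
rarely near one another, and a packing argument shows that they have small
total mass.

We use Hilbert's projective distance between positive vectors,
\[
h(v,v')=\log\max_{s,s'}\frac{v_sv'_{s'}}{v'_sv_{s'}}.
\]
It vanishes exactly for proportional vectors and is preserved by positive
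diagonal matrices. A nonnegative matrix with no zero row or column does not
increase it. By Birkhoff's theorem \cite{birkhoff,seneta}, a positive matrix
$A$, acting on either side, maps the nonzero nonnegative vectors to a set of
diameter
\[
\Delta(A)=\log\max_{i,j,i',j'}\frac{A_{ij}A_{i'j'}}{A_{ij'}A_{i'j}}
\]
and contracts $h$ by the factor $\tanh(\Delta(A)/4)$.

Every $M(\xi,\eta)$ has the zero pattern of $Q$. So there is an $\ell_0$ such
that all products of $\ell\ge\ell_0$ channel matrices are positive. By
Birkhoff's theorem, these products $A$ satisfy
\begin{equation}
\Delta(A)\le\gamma_\ell,\qquad\text{where }\gamma_\ell\to0.\label{eq:forget}
\end{equation}
Call a matrix \emph{one-signed} if its entries are all positive or all negative.

\begin{lemma}\label{lem:sign}
Let $\mathcal F$ be a finite family of pairs of matrices. Suppose that for every
$B\ne0$ and all positive columns $v,v'$, some $(A,A')\in\mathcal F$ has
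$v^\tp ABA'v'\ne0$. Then the following holds for all large $\ell$. If $B\ne0$,
and each of $F,F'$ is a product of $\ell$ channel matrices or the transpose of
one, then $F^\tp ABA'F'$ is one-signed for some $(A,A')\in\mathcal F$.
\end{lemma}

\begin{IEEEproof}
Normalize vectors to have sum one. Let $\mathcal K$ be the convex hull of the
normalized rows and columns of all products of length $\ell_0$. It is a compact
set of positive vectors, and it contains the normalized columns of $F$ and $F'$
when $\ell\ge\ell_0$. By compactness, there is a $\zeta>0$ with
\[
\max_{(A,A')\in\mathcal F}|v^\tp ABA'v'|\ge\zeta
\]
whenever $\|B\|=1$ and $v,v'\in\mathcal K$.

Scale $B$ to norm one. Take $v,v'$ to be the normalized first columns of $F,F'$,
and choose a maximizing pair. By \eqref{eq:forget}, the other normalized columns
are within $e^{\gamma_\ell}-1$ of these in $\ell_1$ norm. For large $\ell$,
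independently of $B$, substituting them changes $v^\tp ABA'v'$ by less than
$\zeta$. The resulting numbers are positive multiples of the entries of
$F^\tp ABA'F'$.
\end{IEEEproof}

For a cut position $t$, write
$\beta_x=M(x_{t+1}^n,Y_{t+1}^n)\one$, and define $\beta_u$ in the same way.

\begin{lemma}\label{lem:bilinear}
Under {\rm(H)} there is an integer $K$ with the following property. If
$x,u\in\xc^n$ differ in at least $d'$ positions after $t$, then
\[
\nu\big(\beta_x^\tp B\beta_u=0\mid Y_1^t=y_1^t\big)\le(1-\epsilon^K)^{d'/K-1}
\]
for every smooth $\nu$, every prefix $y_1^t$ and every $B\ne0$.
\end{lemma}

\begin{IEEEproof}
For $k$-blocks $\hat x,\hat u$ with different first letters, (H) says that the
family $\{(M(\hat x,\hat y)^\tp,M(\hat u,\hat y)):\hat y\in\yc^k\}$ satisfies
the hypothesis of Lemma~\ref{lem:sign}. There are finitely many such families.
Choose one $\ell$ that works for all of them and set $K=k+\ell$. Then, for any
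$B'\ne0$ and any $K$-blocks $\hat x,\hat u$ with different first letters, some
$\hat y\in\yc^K$ makes $M(\hat x,\hat y)^\tp B'M(\hat u,\hat y)$ one-signed.

Greedily choose at least $d'/K-1$ disjoint intervals of length $K$ in
$\{t+1,\ldots,n\}$, each starting at a position where $x$ and $u$ differ. Reveal
$Y$ from left to right, and let
\[
B_i=M(x_{t+1}^i,Y_{t+1}^i)^\tp B\,M(u_{t+1}^i,Y_{t+1}^i).
\]
The channel matrices are invertible, so $B_i\ne0$. By \eqref{eq:energy}, given
all letters before a chosen interval, $B_i$ is one-signed at the end of that
interval with probability at least $\epsilon^K$. It then remains one-signed,
and $\beta_x^\tp B\beta_u=\one^\tp B_n\one\ne0$.
\end{IEEEproof}

Call output letters $\eta,\eta'$ \emph{equivalent for} $\xi$ if $D(\xi,\eta)$
and $D(\xi,\eta')$ are proportional. Under (H), each $\xi$ has at least two
equivalence classes. Otherwise all vectors $M(x,y)v$ with $x=(\xi,\ldots,\xi)$
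would be proportional, and the span in \eqref{eq:span} would have dimension at
most $|\Sc|<|\Sc|^2$.

\begin{lemma}\label{lem:sparse}
Under {\rm(H)} there is an integer $g$ with the following property. Let
$x\in\xc^t$, and let $y,y'\in\yc^t$ differ only at multiples of $g$. If
$y_i,y_i'$ are inequivalent for $x_i$ for some $i$, then $\pi M(x,y)$ and
$\pi M(x,y')$ are linearly independent.
\end{lemma}

\begin{IEEEproof}
Let $h_0>0$ be the least Hilbert distance between the diagonals of
$D(\xi,\eta)$ and $D(\xi,\eta')$ over all inequivalent pairs. Choose $g>\ell_0$
with $\gamma_{g-1}<h_0$.

Let $i$ be the last position with inequivalent letters, and let $\alpha,\alpha'$
be the two row vectors after $i-1$ steps. Their last $g-1$ factors agree, so
$h(\alpha,\alpha')\le\gamma_{g-1}$. By the triangle inequality,
\[
h\big(\alpha D(x_i,y_i),\alpha'D(x_i,y_i')\big)\ge h_0-\gamma_{g-1}>0.
\]
The remaining factors are invertible and agree up to scalars, so the two vectors
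stay nonproportional.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix a smooth $\nu$ and codewords $x,u$ with $d(x,u)\ge d$. By
Lemma~\ref{lem:pair}, it is enough to prove
\begin{equation}
\nu(\Tc_{x,u})\le Ce^{-cd}.\label{eq:pairbound}
\end{equation}
Write $\Tc=\Tc_{x,u}$. Set $L=\lceil2\Lambda|\yc|\rceil$,
$m=\lfloor\kappa d\rfloor$ and $t=gLm$, where $0<\kappa\le1/(2gL)$ is chosen
below. Then $x$ and $u$ differ in at least $d/2$ positions after $t$.

\begin{enumerate}
\item We first compare $\Tc$ with its neighborhood. Split the $Lm$ multiples of
$g$ in $[t]$ into $m$ groups of size $L$. Let $\Bc(y)$ consist of the words
obtained from $y$ by choosing one position $i$ in each group and replacing $y_i$
by a letter inequivalent to it for $x_i$. The relation $y'\in\Bc(y)$ is
symmetric and implies $\nu(y')\le\Lambda^m\nu(y)$. Also,
$L^m\le|\Bc(y)|\le(L|\yc|)^m$. Double counting gives
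\begin{equation}
L^m\nu(\Tc)\le\Lambda^m\sum_y\nu(y)\,|\Tc\cap\Bc(y)|.\label{eq:pack}
\end{equation}
Call $y$ \emph{crowded} if $\Tc\cap\Bc(y)$ contains two words with different
sets of altered positions. If $y$ is not crowded, then
$|\Tc\cap\Bc(y)|\le|\yc|^m$.

\item We next bound the probability of a crowded word. Condition on $Y_1^t$, and
fix two alterations of this prefix with different sets of altered positions.
Let $\alpha,\alpha'$ be their row vectors $\pi M(x_1^t,\cdot)$, and let
$\tilde\alpha,\tilde\alpha'$ be their row vectors $\pi M(u_1^t,\cdot)$. If both
altered words lie in $\Tc$, then
\begin{align*}
P(x)\,\alpha\beta_x&=P(u)\,\tilde\alpha\beta_u,\\
P(x)\,\alpha'\beta_x&=P(u)\,\tilde\alpha'\beta_u.
\end{align*}
Cross-multiplying yields $\beta_x^\tp B\beta_u=0$, where
\[
B=\alpha^\tp\tilde\alpha'-(\alpha')^\tp\tilde\alpha.
\]
By Lemma~\ref{lem:sparse}, $\alpha$ and $\alpha'$ are linearly independent.
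Since $\tilde\alpha\ne0$, we have $B\ne0$. Lemma~\ref{lem:bilinear} and a union
bound over pairs of alterations show that $Y$ is crowded with probability at
most
\[
\rho\triangleq(L|\yc|)^{2m}(1-\epsilon^K)^{d/(2K)-1}.
\]

\item Substituting into \eqref{eq:pack}, we obtain
\begin{align*}
\nu(\Tc)&\le(\Lambda|\yc|/L)^m+(\Lambda|\yc|)^m\rho\\
&\le2^{-m}+(\Lambda L^2|\yc|^3)^m(1-\epsilon^K)^{d/(2K)-1}.
\end{align*}
Choose $\kappa$ so small that
$(\Lambda L^2|\yc|^3)^\kappa(1-\epsilon^K)^{1/(2K)}<1$. Both terms then decay
exponentially in $d$, which proves \eqref{eq:pairbound}.
\end{enumerate}
\end{IEEEproof}

\begin{corollary}
Under {\rm(H)}, $a_n/b_n\to1$ for every sequence of codes that can be decoded
with vanishing maximal error probability, whatever the priors.
\end{corollary}

\begin{IEEEproof}
We have $W^n(y|u)\ge\omega^{d(x,u)}W^n(y|x)$. Summing over the decoding region
of $x$ shows that a maximal error probability $\varepsilon$ forces
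$\omega^d(1-\varepsilon)\le\varepsilon$. Thus $d\to\infty$.
\end{IEEEproof}

\begin{remark}
The exponential order in \eqref{eq:main} is optimal for every FSMC satisfying
(H). Take two codewords that differ everywhere, so that $d=n$, and choose the
prior to make one prescribed output a tie. One codeword has prior at least
$\frac12$, so $1-b_n/a_n\ge a_n-b_n\ge\omega^d/2$.
\end{remark}

\section{Asymptotic Exactness of the Bound for the Markov-Modulated BSC}

Now let $\xc=\yc=\{0,1\}$ and $|\Sc|\ge2$, and let $W_s$ be a BSC with crossover
probability $p_s\in(0,1)$. Put $r_s=p_s/(1-p_s)$ and
\[
R=\operatorname{diag}(r_s),\quad D_0=\operatorname{diag}(1-p_s),\quad D_1=RD_0.
\]
The channel matrices depend only on the noise bit. They are $M_0=D_0Q$ and
$M_1=RM_0$. For a noise word $z$, write $M_z=M_{z_1}M_{z_2}\cdots$. We make three
assumptions, which fail only within a proper algebraic set of parameters.
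\begin{itemize}
\item[(A1)] $Q$ is entrywise positive and invertible.
\item[(A2)] The ratios $r_s/r_{s'}$, over ordered pairs $s\ne s'$, are distinct.
\item[(A3)] The numbers $(Q^{-1})_{ss}/\big(Q_{ss}\,p_s(1-p_s)\big)$,
$s\in\Sc$, are not all equal.
\end{itemize}
Call the channel \emph{separating} if, for all distinct noise words $z,z'$ of
equal length, $\pi M_z$ is not proportional to $\pi M_{z'}$ and $M_z\one$ is not
proportional to $M_{z'}\one$.

\begin{theorem}\label{thm:bsc}
Consider a Markov-modulated BSC with $|\Sc|\ge2$ that satisfies
{\rm(A1)--(A3)}.
\begin{enumerate}
\item[i)] Condition {\rm(H)} holds, and hence so does \eqref{eq:main}.
\item[ii)] If the channel is separating, then
\begin{equation}
0\le1-\frac{b_n}{a_n}\le Ce^{-c\sqrt n}\label{eq:uniform}
\end{equation}
for all codes and priors. If it is not, then $1-b_n/a_n$ stays bounded away from
zero along some sequence of codes and priors.
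\item[iii)] The channel is separating whenever
\begin{equation}
\Delta(Q)<\log\max_{s,s'}(r_s/r_{s'}).\label{eq:sep}
\end{equation}
It is also separating for Lebesgue-almost every $(Q,(p_s))$.
\end{enumerate}
\end{theorem}

The idea for i) is to follow the span in \eqref{eq:span} one letter at a time.
If its dimension stops growing, the span is invariant under a diagonal map,
which leaves few possibilities. For ii), two codewords are either far apart or
equal on a long interval, and we treat the second case directly.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bsc}]
\begin{enumerate}
\item We first describe the steps at which the span does not grow. Let
$k=3|\Sc|^2$, let $x,u,v,v'$ be as in (H), and put $e=x\oplus u$, so that
$e_1=1$. Define $V_{k+1}=\operatorname{span}\{v(v')^\tp\}$ and
\[
V_j=M_0V_{j+1}M_{e_j}^\tp+M_1V_{j+1}M_{1\oplus e_j}^\tp.
\]
Then $V_1$ is the span in \eqref{eq:span}. Each $V_j$ contains a positive
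matrix, and $\dim V_j\ge\dim V_{j+1}$. Suppose that $V_1$ is not the whole
space. Then every orthogonal complement $V_j^\perp$, taken with respect to the
trace inner product, is nonzero.

Call step $j$ \emph{flat} if $\dim V_j=\dim V_{j+1}$. At a flat step both
summands equal $V_j$. Hence
\begin{equation}
V_{j+1}^\perp=M_0^\tp V_j^\perp M_{e_j}.\label{eq:perp}
\end{equation}
Moreover, $V_j$ is invariant under $X\mapsto RXR^{-1}$ if $e_j=1$, and under
$X\mapsto RXR$ if $e_j=0$.

Let $E_{ss'}$ denote the matrix units. By (A2), the $r_s$ are distinct and
$r_sr_{s'}$ determines $\{s,s'\}$. So the eigenspaces of the first map are the
space of diagonal matrices and the lines through $E_{ss'}$, $s\ne s'$. Those of
the second are the lines through $E_{ss}$ and the planes spanned by $E_{ss'}$
and $E_{s's}$. The invariant space $V_j$ is the direct sum of its projections
onto these eigenspaces. Since it contains a positive matrix, we obtain the
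following at a flat step.
\begin{enumerate}
\item[(a)] If $e_j=1$, all elements of $V_j^\perp$ are diagonal.
\item[(b)] If $e_j=0$, then $V_j^\perp$ is spanned by matrices
$\phi E_{ss'}-\psi E_{s's}$ with $s\ne s'$ and $\phi,\psi>0$, at most one for
each unordered pair. Its elements have zero diagonal, and no nonzero element is
symmetric.
\end{enumerate}

\item Fewer than $|\Sc|^2$ steps are not flat, so some three consecutive steps
$j,j+1,j+2$ are flat. We exclude every value of $(e_j,e_{j+1},e_{j+2})$.

\emph{The triple contains $10$.} By (a) and \eqref{eq:perp}, a nonzero diagonal
$B$ is sent to the nonzero symmetric matrix $Q^\tp D_0BD_1Q$. This contradicts
(b) at the next step.

\emph{The triple contains $01$.} Take $B\ne0$ as in (b). By (a) at the next
step, $M_0^\tp BM_0$ is diagonal. Hence $B$ is symmetric, contradicting (b).

\emph{The triple is $111$.} Let $\mathcal D$ be the space of diagonal $B$ for
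which $B'=M_0^\tp BM_1$ is diagonal. It contains $V_j^\perp$ and
$V_{j+1}^\perp$. For $B\in\mathcal D$,
\begin{equation}
D_0D_1BQ=(Q^{-1})^\tp B'.\label{eq:diag}
\end{equation}
If $B$ is singular, then $B'$ has a zero column, and so does the left side of
\eqref{eq:diag}. Since $Q$ is positive, this forces $B=0$. Thus
$B\mapsto B_{ss}$ is injective on $\mathcal D$ for each $s$, and
$\dim\mathcal D=1$. A nonzero $B\in V_j^\perp$ is therefore invertible and has
$B'=\lambda B$ with $\lambda\ne0$. The diagonal entries of \eqref{eq:diag} give
$p_s(1-p_s)Q_{ss}=\lambda(Q^{-1})_{ss}$ for all $s$, contradicting (A3).

\emph{The triple is $000$.} Let $B=\phi E_{ss'}-\psi E_{s's}$ be one of the
matrices spanning $V_j^\perp$. The $i$th diagonal entry of $M_0^\tp BM_0$ is
$(\phi-\psi)(M_0)_{si}(M_0)_{s'i}$. It vanishes by (b) at step $j+1$, so
$\phi=\psi$. Hence $V_j$ contains all symmetric matrices. Let $j'<j$ be the last
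index before $j$ with $e_{j'}=1$; it exists because $e_1=1$. The map
$X\mapsto M_0XM_0^\tp$ is a bijection of the symmetric matrices, so $V_{j'+1}$
also contains all of them. Then $V_{j'}$ contains $XR$ and $RX$ for every
symmetric $X$. In particular, it contains all of
\[
E_{ss},\quad r_{s'}E_{ss'}+r_sE_{s's},\quad r_sE_{ss'}+r_{s'}E_{s's}.
\]
These span the whole space, because the $r_s$ are positive and distinct. This
last contradiction proves i).

\item Suppose next that the channel is separating. Fix distinct codewords $x,u$
and a smooth $\nu$. By Lemma~\ref{lem:pair}, \eqref{eq:uniform} will follow
from $\nu(\Tc_{x,u})\le Ce^{-c\sqrt n}$. If $d(x,u)\ge\sqrt n$, this follows
from \eqref{eq:pairbound}.

Otherwise $x$ and $u$ agree on an interval of length at least
$(n-\sqrt n)/(\sqrt n+1)\ge\sqrt n-2$. Condition on the outputs outside this
interval, and let $z$ be the common noise word inside it. A tie means that
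$P(x)\alpha M_z\beta=P(u)\tilde\alpha M_z\tilde\beta$, where the rows
$\alpha,\tilde\alpha$ come from the two noise prefixes and the columns
$\beta,\tilde\beta$ from the two noise suffixes. Equivalently,
\[
\operatorname{tr}(BM_z)=0,\qquad
B=P(x)\beta\alpha-P(u)\tilde\beta\tilde\alpha.
\]
The two noise words differ on at least one side of the interval. Since the
channel is separating, $B\ne0$.

For a positive column $v$, let $U_j$ be the span of the vectors $M_{z'}v$ with
$z'$ of length $j$. Then $U_{j+1}=M_0U_j+RM_0U_j$. If the dimension does not
grow, then $M_0U_j$ is $R$-invariant and contains a positive vector, so it is
the whole space. Thus $U_{|\Sc|}=\mathbb R^\Sc$. The same holds for rows, where
the recursion is $U_{j+1}=(U_j+U_jR)M_0$. Lemma~\ref{lem:sign} therefore applies
to the family of all pairs of products of length $|\Sc|$. Taking
$F^\tp=F'=M_0^\ell$, we obtain a $K'$ such that, for each $B'\ne0$, some words
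$z',z''$ of length $K'$ make $M_{z''}B'M_{z'}$ one-signed.

Reveal $z$ from both ends inward, $K'$ letters from each end per round. Writing
$z=z'\hat zz''$, we have
\[
\operatorname{tr}(BM_z)=\operatorname{tr}(M_{z''}BM_{z'}M_{\hat z}).
\]
So each round replaces $B$ by another nonzero matrix. By \eqref{eq:energy}, the
new matrix is one-signed with conditional probability at least
$\epsilon^{2K'}$. In that event the trace cannot vanish, because $M_{\hat z}$ is
nonnegative and nonzero. Hence
\[
\nu(\Tc_{x,u})\le(1-\epsilon^{2K'})^{\lfloor(\sqrt n-2)/(2K')\rfloor},
\]
which proves \eqref{eq:uniform}.

\item If the channel is not separating, suppose that
$\pi M_z=\lambda\pi M_{z'}$ for distinct words $z,z'$ of length $j$. Take the
two codewords $x=0^n$ and $u=(z\oplus z')0^{n-j}$, with $P(u)=\lambda P(x)$.
Every output that begins with $z$ is a tie. Thus, for all $n\ge j$,
\[
1-b_n/a_n\ge a_n-b_n\ge P(x)\,\pi M_z\one>0.
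\]
If instead $M_z\one=\lambda M_{z'}\one$, put $z\oplus z'$ at the end of $u$ and
use stationarity. This completes ii).

\item Finally, suppose that $\pi M_z$ and $\pi M_{z'}$ are proportional, with
$z\ne z'$ of equal length. Cancel the longest common suffix and then one factor
$M_0$. We find that $\alpha$ is proportional to $\alpha'R$, where each of
$\alpha,\alpha'$ is a positive row times $Q$ (recall that $\pi=\pi Q$). Hence
\[
\log\max_{s,s'}(r_s/r_{s'})=h(\alpha,\alpha')\le\Delta(Q).
\]
For columns, canceling the longest common prefix shows that $Q\beta$ is
proportional to $RQ\beta'$ for some positive $\beta,\beta'$. This gives the same
inequality. So \eqref{eq:sep} implies that the channel is separating.

The entries of $\pi$ are rational functions of $Q$. Each of the countably many
forbidden proportionalities is therefore a system of polynomial equations in
the parameters. None holds identically, since (A1) and \eqref{eq:sep} both hold
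when the $p_s$ are distinct and $Q$ is invertible and close to the uniform
matrix. Each defines a null set, and iii) follows.
\end{enumerate}
\end{IEEEproof}

With two states, the model is the Gilbert-Elliott channel
\cite{gilbert,elliott}, and the assumptions take a simple form.

\begin{corollary}\label{cor:ge}
Consider a Gilbert-Elliott channel with $p_1,p_2,Q_{11},Q_{22}\in(0,1)$,
$p_1\ne p_2$ and $Q_{11}+Q_{22}\ne1$. If
\begin{equation}
Q_{11}^2\,p_1(1-p_1)\ne Q_{22}^2\,p_2(1-p_2),\label{eq:ge}
\end{equation}
then \eqref{eq:main} holds for all codes and priors.
\end{corollary}

The cases $p_1=p_2$ and $Q_{11}+Q_{22}=1$ are memoryless, so
Remark~\ref{rem:bsc} explains their exclusion. As an example, the parameters
$(p_1,p_2,Q_{11},Q_{22})=(0.01,0.4,0.9,0.8)$ satisfy the hypotheses of
Corollary~\ref{cor:ge}. They also satisfy \eqref{eq:sep}, which reads
$\log36<\log66$, so \eqref{eq:uniform} holds for this channel.

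\begin{remark}
Condition \eqref{eq:ge} cannot be dropped. Take
$(p_1,p_2,Q_{11},Q_{22})=(\frac1{10},\frac15,\frac89,\frac23)$, for which its
two sides are equal and $\pi=(\frac34,\frac14)$. The matrix
$J=\big(\begin{smallmatrix}0&1/2\\2&0\end{smallmatrix}\big)$ is its own inverse
and satisfies
\[
JM_0J=6M_1,\quad\pi M_1J=\pi M_1,\quad JM_1\one=M_1\one.
\]
If $z\in\{0,1\}^{2\ell}$ has weight $\ell$ and complement $\bar z$, then
$M_{\bar z}=JM_zJ$. So the noise words $1z1$ and $1\bar z1$ are equally likely.

Use the equiprobable code $\{0^{2\ell+2},\,0\,1^{2\ell}\,0\}$. Let $f_j$ be the
probability that the noise is $1z1$ for some $z$ of weight $j$. The preceding
identity gives $a_n-b_n\ge f_\ell/2$. Entrywise, $M_1\le M_0/4$, so
$(j+1)f_{j+1}\le(2\ell-j)f_j/4$. Also $M_0+M_1\le10M_1$. Majority decoding of
the middle $2\ell$ bits therefore shows that
\[
a_n\le100\sum_{j\ge\ell}f_j\le\frac{400}3f_\ell.
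\]
Thus $1-b_n/a_n\ge3/800$, although $d=2\ell$ is arbitrarily large.
\end{remark}

\section{Conclusion}

Among FSMCs with positive transition probabilities and a primitive state chain,
we characterized those for which the asymptotic generalized Poor-Verd\'u bound
is tight within a constant factor. Under condition (H), its relative error is
exponentially small in the minimum distance. For almost every Markov-modulated
BSC with at least two states, the relative error vanishes uniformly over all
codes and priors.

We did not optimize the constants $C$ and $c$, and we do not know whether
$\sqrt n$ in \eqref{eq:uniform} can be replaced by $n$. It also remains to
classify the Gilbert-Elliott channels that violate \eqref{eq:ge}, and to decide
which memoryless channels have $a_n/b_n\to1$ whenever the minimum distance
grows.

\end{document}
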